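\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage,mdframed,lmodern}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{The Exact Exponent of Locality Sensitive Hashing in $\ell_p$ Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best exponent of data-independent locality sensitive hashing (LSH) for the $\ell_p$ product of $m$ copies of an arbitrary metric space, when $m\to\infty$ and the collision probability allowed for far points is at least $e^{-o(m)}$. For approximation $c$ and the worst radius, it is $\min\{1,D/c^p\}$, where $D$ is the least distortion of the $p$th power of the metric into squared Euclidean distances. For a finite-dimensional norm and $1\le p\le2$, $D^{1/p}$ is its linear distortion into $L_p$.

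We also bound the time--space trade-off of all data-independent filter schemes, symmetric or not. The bound is exact along the whole curve for $\ell_p$ with $1\le p\le2$, and asymptotically exact for every product as $c^p/D\to\infty$. For the earth mover's distance on the $\Delta\times\Delta$ grid and a database of size $n\le e^{\Delta}$, such a scheme with polynomial space and query time $n^{1-\Omega(1)}$ needs approximation $\Omega(\log\Delta)$, which is tight. The main tool is an inequality comparing two reversible Markov chains.
\end{abstract}

\section{Introduction}
In the $c$-approximate near neighbor problem we store $n$ points of a metric space, and for any query within distance $r$ of a stored point we must report one within distance $cr$. An LSH family with exponent $\rho$ solves the problem with about $n^{1+\rho}$ space and $n^\rho$ query time~\cite{HIM12}. For $\ell_p$ with $1\le p\le2$ the best exponent is $1/c^p$~\cite{AI06,Ngu13,Ngu14,OWZ14}. Nguyen~\cite{Ngu13} observed that half of his analysis for $\ell_p$ depends only on uniform smoothness and convexity, and asked whether the method extends to other norms. Behind this lies the question of which property of a space determines its exponent. We answer that question for $\ell_p$ products.

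Let $(M,d)$ be a metric space and $1\le p<\infty$. Write $\ell_p^m(M)$ for $M^m$ with the distance $(\sum_i d(x_i,y_i)^p)^{1/p}$. Let $D=D_p(M)\in[1,\infty]$ be the least number for which some map $f$ from $M$ to a Hilbert space satisfies
\begin{equation}\label{eq:D}
d(x,y)^p\le\|f(x)-f(y)\|_2^2\le D\,d(x,y)^p\qquad\text{for all }x,y\in M.
\end{equation}
Applying $f$ to each coordinate and then using Euclidean LSH gives the exponent $D/c^p$. We show that for large $m$ nothing does better: the optimal exponent is exactly $\min\{1,D/c^p\}$ (Theorem~\ref{thm:lsh}). In particular, for $1\le p\le2$, the $\ell_p$ products of a finite-dimensional norm have exponent $1/c^p$ if and only if the norm embeds isometrically in $L_p$ (Corollary~\ref{cor:norm}). The lower bound of O'Donnell, Wu and Zhou~\cite{OWZ14}, which sharpened~\cite{MNP07}, is the case where $M$ has two points.

Filter schemes generalize LSH by treating data points and queries differently, and trade space $n^{1+\rho_u}$ against query time $n^{\rho_q}$. For $\ell_p$ with $1\le p\le2$, the data-independent schemes of~\cite{Laa15,Chr17,ALRW17} achieve every pair with
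\begin{equation}\label{eq:curve}
(c^p+1)\sqrt{\rho_q}+(c^p-1)\sqrt{\rho_u}\ge2c^{p/2}.
\end{equation}
The earlier lower bounds that we know of concern either the balanced point~\cite{Chr17} or random instances~\cite{Chr17,ALRW17}, which give a strictly lower curve. We prove that all of~\eqref{eq:curve} is optimal for data-independent filter schemes. For a general product we determine the trade-off asymptotically as $c^p/D\to\infty$, and we show that polynomial space with query time $n^{1-\Omega(1)}$ requires $c^p=\Omega(D)$ (Theorem~\ref{thm:filter}).

The bounds are quantitative, so they apply to spaces that contain large products of their own smaller versions. The earth mover's distance (EMD) on the $\Delta\times\Delta$ grid embeds in $\ell_1$ with distortion $O(\log\Delta)$~\cite{Cha02,IT03}. We show that for $n\le e^\Delta$, no data-independent filter scheme with polynomial space and query time $n^{1-\Omega(1)}$ has approximation $o(\log\Delta)$. A nearly tight bound of the same kind holds for edit distance on strings without repeated symbols (Corollary~\ref{cor:emd}).

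The closest earlier results deduce sketching lower bounds from non-embeddability. Andoni, Jayram and P\u{a}tra\c{s}cu~\cite{AJP10} did this for product metrics using Poincar\'e inequalities. Andoni, Krauthgamer and Razenshteyn~\cite{AKR18} showed that a norm closed under $\ell_1$ products, with sketches of $s$ bits and approximation $c$, embeds in $\ell_1$ with distortion $O(sc)$. For high-dimensional EMD there is a logarithmic lower bound for hashing with constant collision probabilities~\cite{JWZ24}. Near neighbor search, however, can use collision probabilities as small as $1/n$, and for planar EMD the bound $sc=\Omega(\log\Delta)$ is already empty at $s=\log n$ when $n\ge\Delta$. Our bounds do not deteriorate in this range.

The upper bounds in this paper are known constructions composed with an embedding, and the contribution is the lower bounds. They do not apply to data-dependent methods, which can do better~\cite{AIK09,AR15,ALRW17}.

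\section{Preliminaries}
Throughout, $M$ has at least two points, $1\le p<\infty$, $c>1$ and $D=D_p(M)$. Squared Hilbert distances are closed under pointwise limits, so $D$ is the supremum of $D_p$ over the finite subsets of $M$.

\begin{definition}[\cite{HIM12}]
Let $0<p_1\le1$ and $0<p_2<1$. A random function $h$ on a metric space is $(r,cr,p_1,p_2)$-sensitive if $\Pr[h(x)=h(y)]$ is at least $p_1$ when $d(x,y)\le r$ and at most $p_2$ when $d(x,y)\ge cr$. Its exponent is $\rho=\ln p_1/\ln p_2$.
\end{definition}

The next definition covers the filters of~\cite{Chr17} and the list-of-points structures of~\cite{ALRW17}, with expected costs measured on the worst database. A data point $x$ is stored in each bucket of $A(x)$, and a query $y$ scans each bucket of $B(y)$. The space is $nU$ and the query time is $Q$. Computing $A$ and $B$ is free.

\begin{definition}
An $(r,cr,n,U,Q)$ filter scheme is a random pair of maps $A,B$, each assigning a finite set of buckets to every point, such that for all $x,y$:
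\begin{itemize}
\item $\E|A(x)|\le U$ and $\E|B(y)|\le Q$.
\item If $d(x,y)\le r$ then $\Pr[A(x)\cap B(y)\ne\emptyset]\ge1/2$.
\item If $d(x,y)\ge cr$ then $\E|A(x)\cap B(y)|\le Q/n$.
\end{itemize}
A pair $\rho_u,\rho_q\ge0$ is achievable for a class of spaces if every space in the class has such schemes for all $r$ and $n$, with $U\le n^{\rho_u+o(1)}$ and $Q\le n^{\rho_q+o(1)}$ uniformly in the space and in $r$.
\end{definition}

For $z\ge0$ define the following region, which grows with $z$:
$$T(z)=\big\{(\rho_u,\rho_q)\ :\ \sqrt{z\rho_u}+\sqrt{(z+4)\rho_q}\ge2\big\}.$$
Inequality~\eqref{eq:curve} describes $T(c^p+c^{-p}-2)$. The known Euclidean constructions see a point only through Gaussian projections, so their parameters do not depend on the dimension.

\begin{fact}[\cite{AI06,Laa15,Chr17,ALRW17}]\label{fact:upper}
Consider Hilbert spaces with approximation $\sqrt C>1$. For every $\eta>0$ there is an LSH family with $\rho\le1/C+\eta$ whose $p_2$ depends only on $C$ and $\eta$. Every pair in $T(C+1/C-2)$ is achievable.
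\end{fact}

We can now state the main results.

\begin{theorem}\label{thm:lsh}
Let $\rho^*=\min\{1,D/c^p\}$. For every $\eta>0$ there is $\kappa=\kappa(M,p,c,\eta)>0$ such that:
\begin{itemize}
\item For all $m$ and $r$, $\ell_p^m(M)$ has an $(r,cr,p_1,p_2)$-sensitive family with $p_2\ge\kappa$ and $\rho\le\rho^*+\eta$.
\item For all $m\ge1/\kappa$ there is $r>0$ such that every $(r,cr,p_1,p_2)$-sensitive family on $\ell_p^m(M)$ with $p_2\ge e^{-\kappa m}$ has $\rho\ge\rho^*-\eta$.
\end{itemize}
\end{theorem}

Some restriction on $p_2$ is necessary, even for the Hamming cube~\cite{OWZ14}.

\begin{theorem}\label{thm:filter}
Every pair achievable for $\{\ell_p^m(M)\}_{m\ge1}$ with approximation $c$ lies in $T(z_1)$. If $c^p>D$, every pair in $T(z_0)$ is achievable. Here
$$z_1=\min\Big\{\frac{c^p-1}{D},\ c^p+c^{-p}-2\Big\},\qquad z_0=\frac{c^p}{D}+\frac{D}{c^p}-2.$$
\end{theorem}

When $c^p>D$ we have $z_0\le z_1<z_0+2$, and $z_0=z_1$ when $D=1$. By Schoenberg's theorem~\cite{Sch38}, $D_p(L_p)=1$ for $1\le p\le2$. Taking $M=\R$ shows that the achievable pairs for $\ell_p$ are exactly those satisfying~\eqref{eq:curve}.

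We also need notation for Markov chains. Let $\pi$ be a positive probability measure on a finite set $V$, and put $\ip uv=\sum_x\pi_xu_xv_x$ and $\pi(u)=\ip u1$. A \emph{weight} is a symmetric nonnegative matrix $w$ indexed by $V$ with zero diagonal. Sums over $x,y$ range over ordered pairs. Define
$$(L_wu)_x=\frac1{\pi_x}\sum_yw_{xy}(u_x-u_y),\qquad \cE_w(u)=\ip u{L_wu}=\frac12\sum_{x,y}w_{xy}(u_x-u_y)^2,\qquad P_w=e^{-L_w}.$$
The self-adjoint operator $P_w$ describes one unit of time of the chain that jumps from $x$ to $y$ at rate $w_{xy}/\pi_x$. Its stationary measure is $\pi$.

\section{The Hard Distribution}\label{sec:hard}
Until the end of the proof of Lemma~\ref{lem:main}, $M$ is finite. Scale it so that its smallest nonzero distance is $1$, and let $\Lambda$ be the $p$th power of its diameter. The construction starts from the dual description of Euclidean distortion.

\begin{lemma}[\cite{LLR95}]\label{lem:dual}
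There are weights $a,b$ on $M$ with $\sum_{x,y}a_{xy}=1$ such that $\cE_b\le\cE_a$, $\sum_yb_{xy}\le\sum_ya_{xy}$ for every $x$, and
$$\sum_{x,y}b_{xy}d(x,y)^p\ge D\sum_{x,y}a_{xy}d(x,y)^p.$$
\end{lemma}
\begin{proof}
If $D=1$, take any normalized $a=b$. Otherwise let $1\le D'<D$. The symmetric matrices lying entrywise between $d^p$ and $D'd^p$ form a compact box that misses the closed convex cone of squared Euclidean distance matrices. So some linear functional is positive on the box and nonpositive on the cone. Write it as $b-a$ for weights $a,b$ with disjoint supports. Then $\cE_b\le\cE_a$, and evaluating at a corner of the box gives $\sum b\,d^p>D'\sum a\,d^p$. Testing $\cE_b\le\cE_a$ on the indicator of $x$ gives the inequality between row sums. In particular $a\ne0$. Normalize, let $D'\to D$, and pass to a convergent subsequence.
\end{proof}

Let $\pi_x=\sum_ya_{xy}$ and let $V$ be the support of $\pi$. Both weights vanish outside $V\times V$. Put $\bar d=\sum_{x,y}a_{xy}d(x,y)^p\ge1$. Jumps drawn from $b$ add $D$ times as much to the $p$th power of the distance as jumps drawn from $a$, yet they are no more visible to any function in $L_2(\pi)$. We use $a$ to generate near pairs and a mixture of $a$ and $b$ to generate far pairs, as in Figure~\ref{fig:pairs}.

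\begin{figure}[ht]
\begin{mdframed}
\paragraph{Parameters} Given $0<\eps\le1/10$ and $0\le\alpha\le c^p$, set
$$\beta=\alpha+\frac{(1+5\eps)c^p-\alpha}{D},\qquad\gamma=\frac{\eps}{2c^p\Lambda},\qquad r^p=(1+2\eps)m\gamma\bar d,$$
$$w=\gamma a,\qquad\tilde w=\gamma\big(\alpha a+(\beta-\alpha)b\big).$$
\paragraph{Drawing a pair $(x,y)$ in $V^m$}
\begin{enumerate}
\item Draw $x_1,\dots,x_m$ independently from $\pi$.
\item Draw each $y_i$ independently, from $P_w(x_i,\cdot)$ for a \emph{near pair} and from $P_{\tilde w}(x_i,\cdot)$ for a \emph{far pair}.
\end{enumerate}
\end{mdframed}
\caption{\label{fig:pairs}The two distributions. The radius $r$ does not depend on $\alpha$.}
\end{figure}

We have $\alpha\le\beta\le(1+5\eps)c^p$, and
\begin{equation}\label{eq:compare}
\tilde w\ge\alpha w\ \text{ entrywise},\qquad\cE_{\tilde w}\le\beta\,\cE_w.
\end{equation}
At every state the near chain has total jump rate $\gamma$, and the far chain has total jump rate at most $\beta\gamma\le\eps$.

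\section{Analysis}
We begin by checking that the two distributions produce the intended distances. Let $S=\eps^3m/(8\Lambda^2)$.

\begin{lemma}\label{lem:dist}
A near pair has distance more than $r$ with probability at most $c^p/(2S)$. A far pair has distance less than $cr$ with probability at most $e^{-2S}$.
\end{lemma}
\begin{proof}
The variables $W_i=d(x_i,y_i)^p$ are independent and lie in $[0,\Lambda]$. Let $W$ be their sum.

The stationary near chain makes exactly one jump, from $x$ to $y$, with probability at most $w_{xy}$. It makes two or more jumps with probability at most $\gamma^2$. Hence $\E W_i\le\gamma\bar d+\gamma^2\Lambda\le(1+\eps)\gamma\bar d$, and $W$ has variance at most $2\Lambda m\gamma\bar d$. By Chebyshev's inequality,
$$\Pr[W>r^p]\le\frac{2\Lambda}{\eps^2m\gamma\bar d}\le\frac{c^p}{2S}.$$

The stationary far chain makes exactly one jump, from $x$ to $y$, with probability at least $e^{-\eps}\tilde w_{xy}$. By Lemma~\ref{lem:dual},
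$$\E W\ge(1-\eps)\big(\alpha+(\beta-\alpha)D\big)m\gamma\bar d=(1-\eps)(1+5\eps)c^pm\gamma\bar d\ge\frac{\eps m}{2\Lambda}.$$
Since $(1-\eps)^2(1+5\eps)\ge1+2\eps$, we have $(cr)^p\le(1-\eps)\E W$. The Chernoff bound now gives $\Pr[W<(cr)^p]\le\exp(-\eps^2\E W/(2\Lambda))\le e^{-2S}$.
\end{proof}

Next we compare collision probabilities. In~\cite{OWZ14} the far operator is a power of the near operator, and Jensen's inequality finishes the argument. Our two operators need not commute. For a hash function it is enough to compare them in the positive semidefinite order.

\begin{lemma}\label{lem:sym}
Let $\beta'=\max\{1,\beta/(1-2\eps)\}$. If a random function on $V^m$ has collision probability $q$ on a near pair, then its collision probability on a far pair is at least $q^{\beta'}$.
\end{lemma}
\begin{proof}
The eigenvalues of $\beta L_w$ lie in $[0,2\beta\gamma]\subseteq[0,2\eps]$, where $1-\lambda\ge e^{-\lambda/(1-2\eps)}$. By~\eqref{eq:compare},
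$$P_{\tilde w}\succeq I-L_{\tilde w}\succeq I-\beta L_w\succeq P_w^{\beta'}\succeq0.$$
Tensor products preserve the order of positive semidefinite operators, so $P_{\tilde w}^{\otimes m}\succeq(P_w^{\otimes m})^{\beta'}$.

Let $u_1,u_2,\dots$ be the indicators of the buckets. Then $\sum_i\ip{u_i}{u_i}=1$, and the collision probability under an operator $P$ is $\E\sum_i\ip{u_i}{Pu_i}$. Expanding the $u_i$ in an eigenbasis of $P_w^{\otimes m}$ gives a probability measure $\nu$ on $[0,1]$ with $q=\int\lambda\,d\nu$. The far collision probability is at least $\int\lambda^{\beta'}d\nu\ge q^{\beta'}$.
\end{proof}

For filters we must bound $\ip u{P_{\tilde w}v}$ from below with $u\ne v$, and the semidefinite order does not do this. The next lemma is our main tool. For indicator functions, its case $\tilde w=\beta w$, $\alpha=\beta\ge1$, $s=t$ is the continuous-time form of an inequality of Sa\u{g}lam~\cite{Sag18}. The proof follows the near chain conditioned on its endpoints, and splits its entropy cost into a transport term and a Dirichlet term. This splitting is known for Schr\"odinger bridges~\cite{CGP16}, and its hyperbolic cosine form for jump processes appears in~\cite{MPR14}. The point here is that each half of~\eqref{eq:compare} controls one of the two terms.

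\begin{lemma}\label{lem:asym}
Let $w,\tilde w$ be any weights on any finite $(V,\pi)$ that satisfy~\eqref{eq:compare} with $0<\alpha\le\beta$. For $0<\theta<1$ put
$$z=\beta+\frac1\alpha-2,\qquad s=\frac z{4\theta},\qquad t=\frac{z+4}{4(1-\theta)}-1.$$
Then for all $u,v:V\to[0,1]$,
$$\ip u{P_wv}^{1+s+t}\le\pi(u)^s\,\pi(v)^t\,\ip u{P_{\tilde w}v}.$$
\end{lemma}
\begin{proof}
Note that $z,s,t\ge0$, and let $R=1+s+t$. Let $E(\sigma)=\cosh\sigma-1$ and let $K(J)=\sup_\sigma(J\sigma-E(\sigma))$ be its Legendre transform. The supremum is attained where $\sinh\sigma=J$.

\emph{Step 1: a numerical inequality.} We claim that for all real $J,\sigma$,
\begin{equation}\label{eq:num}
(s-t)J\sigma+\alpha K(J/\alpha)\le(R-\beta)E(\sigma)+RK(J).
\end{equation}
The definitions give $4s(1+t)=(z+4)s+z(1+t)$. As $\beta/\alpha\ge1$, it follows that
$$(s-t)^2=R^2-(z+2)R+1\le(R-\beta)(R-1/\alpha).$$
The two factors on the right have a nonnegative sum, since $R\ge(z+2)/2$. So both are nonnegative. Put $\lambda=R-\beta$. If $\lambda=0$ then $s=t$, and we omit the terms containing $\lambda$ below. By the definition of $K$,
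$$(s-t)J\sigma\le\lambda E(\sigma)+\lambda K\big((s-t)J/\lambda\big).$$
The function $K$ is even and $K(0)=0$. The function $y\mapsto K(\sqrt y)$ is increasing and concave, because its derivative is $\arsinh(\sqrt y)/(2\sqrt y)$. Jensen's inequality with the coefficients $\lambda/R$, $\alpha/R$ and $(\beta-\alpha)/R$, the last one placed at $0$, gives
$$\lambda K\Big(\frac{(s-t)J}\lambda\Big)+\alpha K\Big(\frac J\alpha\Big)\le RK\Bigg(J\sqrt{\frac{(s-t)^2/\lambda+1/\alpha}{R}}\Bigg)\le RK(J).$$
This proves~\eqref{eq:num}.

\emph{Step 2: the conditioned chain.} By continuity we may assume $u,v>0$. Let $Z=\ip u{P_wv}$ and $\tilde Z=\ip u{P_{\tilde w}v}$. For a time $\tau\in[0,1]$ define the positive functions
$$f=e^{-\tau L_w}u,\qquad g=e^{-(1-\tau)L_w}v,\qquad\mu=fg/Z,$$
so that $\pi(\mu)=1$ at all times. Define the antisymmetric matrices
$$\sigma_{xy}=\frac12\ln\frac{\mu_x}{\mu_y},\qquad\delta_{xy}=\frac12\ln\frac{f_xg_y}{f_yg_x},\qquad J_{xy}=\sinh\delta_{xy}.$$
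Differentiating in $\tau$, we get
$$\pi_x\dot\mu_x=\frac1Z\sum_yw_{xy}(f_yg_x-f_xg_y)=-2\sum_yw_{xy}\sqrt{\mu_x\mu_y}\,J_{xy}.$$
So for any function $\varphi$, with $(\nabla\varphi)_{xy}=\varphi_x-\varphi_y$,
\begin{equation}\label{eq:cont}
\ip{\dot\mu}\varphi=-\sum_{x,y}w_{xy}\sqrt{\mu_x\mu_y}\,J_{xy}(\nabla\varphi)_{xy}.
\end{equation}
For a weight $w'$ and a time-dependent matrix $G$, write
$$[G]_{w'}=\int_0^1\sum_{x,y}w'_{xy}\sqrt{\mu_x\mu_y}\,G_{xy}\,d\tau.$$
Products and functions inside the brackets are taken entrywise. Let $\mu^0,\mu^1$ be the values of $\mu$ at times $0,1$, let $H_i=\ip{\mu^i}{\ln\mu^i}$, and put
$$\Theta=\frac{H_0+H_1}2-\ip{\mu^0}{\ln u}-\ip{\mu^1}{\ln v}.$$
Taking $\varphi=\ln\mu$ in~\eqref{eq:cont} and integrating gives $H_0-H_1=2[J\sigma]_w$. By Jensen's inequality, $\ln\pi(u)\ge\ip{\mu^0}{\ln u}-H_0$ and $\ln\pi(v)\ge\ip{\mu^1}{\ln v}-H_1$. Since $\ln u,\ln v\le0$, we obtain
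\begin{equation}\label{eq:marg}
\ln\pi(u)+\Theta\ge-[J\sigma]_w,\qquad\ln\pi(v)+\Theta\ge[J\sigma]_w.
\end{equation}

\emph{Step 3: running either chain along $\mu$.} Let $w'$ be $w$ or $\tilde w$. Put $F=e^{-\tau L_{w'}}u$ and $\varphi=\ln(F/\sqrt\mu)$. Using $\pi(\dot\mu)=0$ and then symmetrizing in $x,y$,
$$\ip\mu{\dot\varphi}=\sum_{x,y}w'_{xy}\,\mu_x\Big(\frac{F_y}{F_x}-1\Big)=\sum_{x,y}w'_{xy}\sqrt{\mu_x\mu_y}\,\big(E((\nabla\varphi)_{xy})-E(\sigma_{xy})\big).$$
Adding~\eqref{eq:cont} gives the derivative of $\ip\mu\varphi$. Integrating it over $[0,1]$ yields
\begin{equation}\label{eq:action}
\Big\langle\mu^1,\ln\frac{v\,P_{w'}u}{\mu^1}\Big\rangle+\Theta=[E(\nabla\varphi)-E(\sigma)]_{w'}-[J\nabla\varphi]_w.
\end{equation}
If $w'=w$, the first term equals $\ln Z$. Also $\nabla\varphi=\delta$ and $J\delta-E(\delta)=K(J)$. Therefore
\begin{equation}\label{eq:near}
\ln Z+\Theta=-[E(\sigma)+K(J)]_w.
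\end{equation}
If $w'=\tilde w$, the first term of~\eqref{eq:action} is at most $\ln\tilde Z$ by Jensen's inequality. Since $E\ge0$, the first half of~\eqref{eq:compare} gives
$$[E(\nabla\varphi)]_{\tilde w}-[J\nabla\varphi]_w\ge[\alpha E(\nabla\varphi)-J\nabla\varphi]_w\ge-[\alpha K(J/\alpha)]_w.$$
Since $[E(\sigma)]_{w'}=\int_0^1\cE_{w'}(\sqrt\mu)\,d\tau$, the second half gives $[E(\sigma)]_{\tilde w}\le\beta[E(\sigma)]_w$. Therefore
\begin{equation}\label{eq:far}
\ln\tilde Z+\Theta\ge-[\beta E(\sigma)+\alpha K(J/\alpha)]_w.
\end{equation}
Multiply the two inequalities in~\eqref{eq:marg} by $s$ and $t$, add~\eqref{eq:far}, and subtract $R$ times~\eqref{eq:near}. The terms $\Theta$ cancel, leaving
$$\ln\frac{\pi(u)^s\pi(v)^t\tilde Z}{Z^R}\ge\big[(R-\beta)E(\sigma)+RK(J)-\alpha K(J/\alpha)-(s-t)J\sigma\big]_w.$$
The right side is nonnegative by~\eqref{eq:num}.
\end{proof}

We now combine these lemmas into a quantitative form of both lower bounds. The number of factors required depends on $\Lambda$ but not on the size of $M$, which matters for the applications.

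\begin{lemma}\label{lem:main}
Let $M$ be finite, $0<\eps\le1/10$, $n\ge2$ and $m\ge16\Lambda^2\eps^{-4}(c^p+\ln n)$. The following hold in $\ell_p^m(M)$ at the radius $r$ of Figure~\ref{fig:pairs}.
\begin{enumerate}
\item Every $(r,cr,p_1,p_2)$-sensitive family with $p_2\ge1/n$ has $\rho\ge(1-8\eps)\min\{1,D/c^p\}$.
\item Every $(r,cr,n,U,Q)$ filter scheme satisfies
\begin{equation}\label{eq:finite}
\sqrt{z\ln(4U)}+\sqrt{(z+4)\ln(4Q)}\ge2\sqrt{\ln(n/2)},
\end{equation}
where $z=\min\big\{((1+5\eps)c^p-1)/D,\ (1+5\eps)c^p+c^{-p}-2\big\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The assumption on $m$ says that $S\ge2(c^p+\ln n)/\eps$. By Lemma~\ref{lem:dist}, a near pair is within distance $r$ with probability at least $1/2$.

For the first part take $\alpha=0$. Concatenating independent hash functions does not change $\rho$. Since $e^{-S}\le p_2<1$, we may therefore assume $p_2=e^{-\ell}$ with $S\le\ell\le2S$. A near pair collides with probability at least $e^{-\rho\ell}/2$, and a far pair with probability at most $e^{-\ell}+e^{-2S}\le2e^{-\ell}$. Lemma~\ref{lem:sym} gives $2e^{-\ell}\ge(e^{-\rho\ell}/2)^{\beta'}$, and hence $\rho\ge1/\beta'-2/S$. With $\rho^*=\min\{1,D/c^p\}$, we have $1/\beta'\ge(1-7\eps)\rho^*$ and $2/S\le\eps/c^p\le\eps\rho^*$.

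For the second part take $\alpha=1$ or $\alpha=c^p$. The operator $P_w^{\otimes m}$ comes from the weight on $(V^m,\pi^{\otimes m})$ that equals $w_{x_iy_i}\prod_{j\ne i}\pi_{x_j}$ when $x,y$ differ only in coordinate $i$, and is zero otherwise. The same is true for $\tilde w$. These product weights satisfy~\eqref{eq:compare}, as one sees by summing over coordinates and over the values of the remaining coordinates. So Lemma~\ref{lem:asym} applies on $V^m$.

For each bucket $i$, let $u_i$ and $v_i$ be the indicators of $\{x:i\in A(x)\}$ and $\{y:i\in B(y)\}$. Writing $\pi$ also for the product measure, we have $\E\sum_i\pi(u_i)\le U$ and $\E\sum_i\pi(v_i)\le Q$. By Lemma~\ref{lem:dist},
$$\E\sum_i\ip{u_i}{P_w^{\otimes m}v_i}\ge\frac14,\qquad\E\sum_i\ip{u_i}{P_{\tilde w}^{\otimes m}v_i}\le\frac Qn+Qe^{-2S}\le\frac{2Q}n.$$
Apply Lemma~\ref{lem:asym} to each bucket, take $(1+s+t)$th roots, and sum using H\"older's inequality. This gives $4^{-(1+s+t)}\le U^sQ^t\cdot2Q/n$. With $z=\beta+1/\alpha-2$, it reads
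$$\ln\frac n2\le\frac{z\ln(4U)}{4\theta}+\frac{(z+4)\ln(4Q)}{4(1-\theta)}.$$
The logarithms on the right are positive because $U,Q\ge1/2$. Minimizing over $\theta$ gives~\eqref{eq:finite} for this $z$, and hence for every larger one. For $\alpha=1$ we have $z=((1+5\eps)c^p-1)/D$. For $\alpha=c^p$ we have $z\le(1+5\eps)c^p+c^{-p}-2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lsh} and~\ref{thm:filter}]
Suppose $c^p>D$, and apply the map in~\eqref{eq:D} to each coordinate. Pairs within distance $r$ get squared distance at most $Dr^p$, and pairs at distance at least $cr$ get squared distance at least $c^pr^p$. Fact~\ref{fact:upper} with $C=c^p/D$ gives both upper bounds. If $c^p\le D$, a fair choice between a constant map and the identity has $p_1=p_2=1/2$ and $\rho=1$.

For the lower bounds, apply Lemma~\ref{lem:main} to a finite subset of $M$ whose value of $D_p$ is close to $D$, or large if $D=\infty$. For Theorem~\ref{thm:lsh}, fix a small $\eps$ and take $n=\lceil e^{\kappa m}\rceil$ with $\kappa$ small enough. For Theorem~\ref{thm:filter}, divide~\eqref{eq:finite} by $\sqrt{\ln n}$ and let $n\to\infty$. Then let $\eps\to0$ and let the value of $D_p$ for the subset tend to $D$.
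\end{proof}

\section{Applications}
For a normed space $Y$, let $c_p(Y)$ be the least distortion of a linear embedding of $Y$ into $L_p$. In a normed space all radii are equivalent by scaling.

\begin{corollary}\label{cor:norm}
Let $Y\ne\{0\}$ be a finite-dimensional normed space and $1\le p\le2$. Then Theorems~\ref{thm:lsh} and~\ref{thm:filter} hold for $M=Y$ with $D=c_p(Y)^p$. In particular, the optimal LSH exponent is $\min\{1,(c_p(Y)/c)^p\}$.
\end{corollary}
\begin{proof}
Schoenberg's theorem gives $D_p(Y)\le c_p(Y)^p$. The converse is an averaging argument in the manner of~\cite{AMM85}. Let $f$ satisfy~\eqref{eq:D}. Let $\psi_1(v)$ be an invariant mean over $x\in Y$ of $\|f(x+v)-f(x)\|_2^2$. Let $\psi(v)$ be an invariant mean of $\lambda^{-p}\psi_1(\lambda v)$ over the multiplicative group of $\lambda>0$. Then $\psi$ is even, negative definite and homogeneous of degree $p$, and $\|v\|^p\le\psi(v)\le D\|v\|^p$. It is continuous because $\sqrt\psi$ is subadditive. So $e^{-\psi}$ is the characteristic function of a symmetric $p$-stable law, and $\psi(v)=\int|\xi(v)|^p\,d\nu(\xi)$ for a finite measure $\nu$ on the unit sphere of $Y^*$~\cite{BDK66}. This is a linear embedding into $L_p$ with distortion at most $D^{1/p}$.
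\end{proof}

\begin{remark}
Let $1<p<2$. The space $\ell_2^m(\ell_p^k)$ satisfies the two inequalities used in~\cite{Ngu13} with the same constants as $\ell_p$. The convexity inequality adds over the blocks, and the smoothness inequality follows by interpolation between $p=1$ and $p=2$. Since $c_2(\ell_p^k)=k^{1/p-1/2}$, its optimal exponent as $m\to\infty$ is $\min\{1,k^{2/p-1}/c^2\}$. So these inequalities alone give no nontrivial LSH at any fixed $c$.
\end{remark}

The EMD between two multisets of equal size in $[k]^2$ is the least total $\ell_1$ length of a perfect matching between them. It equals $\|x-y\|$, where $x,y$ are the multiplicity vectors and $\|\cdot\|$ is the transportation norm on vectors with sum zero. Naor and Schechtman~\cite{NS07} showed that this norm has $L_1$ distortion $\Omega(\sqrt{\log k})$, and Gartland, Ostrovskii, Rabani and Young~\cite{GORY26} improved this to $\Omega(\log k)$. We need a version for squared Euclidean distances on a finite set of polynomial diameter. Inequality~\eqref{eq:sob} below, with its random dyadic measures, follows~\cite{GORY26}. We prove it to keep the argument self-contained.

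\begin{lemma}\label{lem:emd}
Let $k\ge2$ be a power of two. There is a family $M$ of multisets of size $k^8$ in $[k]^2$ with $D_1(M)=\Omega(\log k)$ under EMD. Its nonzero distances lie in $[1,2k^9]$.
\end{lemma}
\begin{proof}
For $1\le j\le\log_2k$, divide $[k]^2$ into dyadic squares of side $2^j$. On each square, let $\nu_j$ equal an independent random sign on the left half and the opposite sign on the right half. Then $\|\nu_j\|\le k^3$. Let $e(x)$ be the distance from $x$ to the nearest point of $\Z^2$ outside its half. The function $\nu_j(x)(e(x)-1/2)$ is $1$-Lipschitz, and pairing it with $\nu_j$ shows $\|\nu_j\|=\Omega(2^jk^2)$.

We claim that for all $\xi:[k]^2\to\R$, with $xy$ ranging over the grid edges,
\begin{equation}\label{eq:sob}
\sum_j2^{-j}\,\E|\xi\cdot\nu_j|\le O(1)\sum_{xy}|\xi_x-\xi_y|.
\end{equation}
The left side is a seminorm that vanishes on constants. By passing to level sets we may assume $\xi=1_G$. By splitting $G$ into components, and then the complement of each component into components, we may assume that $G$ and $G^c$ are both connected. By planar duality, the $\ell$ boundary edges can then be listed so that consecutive ones lie on a common unit square. If $2^j\le\ell$, only $O(\ell/2^j)$ dyadic squares of side $2^j$ contain a boundary edge, and the others contribute zero. The signs are independent, so the $j$th term is $O(2^{-j}4^j\sqrt{\ell/2^j})=O(\sqrt{\ell2^j})$. If $2^j>\ell$, the $j$th term is at most $2^{-j}\min\{|G|,|G^c|\}=O(2^{-j}\ell^2)$ by isoperimetry in the grid. The terms sum to $O(\ell)$, which proves~\eqref{eq:sob}.

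Inequality~\eqref{eq:sob} remains true when each absolute value is replaced by the distance $|\cdot|_\circ$ to $2\pi\Z$. To see this, reduce $\xi$ modulo $2\pi$ into a randomly shifted interval of length $2\pi$, obtaining $\xi'$. Then $\E|\xi'_x-\xi'_y|\le2|\xi_x-\xi_y|_\circ$. Also $|\xi\cdot\nu_j|_\circ\le|\xi'\cdot\nu_j|$, since $\nu_j$ is an integer vector.

Let $N=k^6$ and fix a grid point $o$. Let $M$ consist of the multisets of size $Nk^2$ in which every point other than $o$ has multiplicity less than $N$. The bounds on its distances are immediate. Let $f$ satisfy~\eqref{eq:D} with $p=1$. On the lattice of integer vectors with sum zero, define
$$\phi(v)=\frac1{|M|}\sum_{x\,:\,x,\,x+v\in M}\exp\big(-\|f(x+v)-f(x)\|_2^2/N\big),\qquad\psi=N(1-\phi).$$
The Gaussian kernel is positive semidefinite, so $\phi$ is positive definite, and $\phi(0)=1$. By Bochner's theorem, $\psi(v)=N\,\E_\xi[1-\cos(\xi\cdot v)]$ for some random $\xi$. The fraction of $x\in M$ with $x+v\notin M$ is at most $\|v\|_1/N\le2\|v\|/N$. Therefore
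$$\tfrac12\min\{\|v\|,N\}\le\psi(v)\le\min\{3D\|v\|,N\}.$$
Let $\Psi(v)=\sum_{i\ge1}\psi(iv)/i^2$. For $|\theta|\le\pi$ we have $\sum_{i\ge1}(1-\cos i\theta)/i^2=\pi|\theta|/2-\theta^2/4$. So $\Psi(v)$ is within absolute constant factors of $N\,\E_\xi|\xi\cdot v|_\circ$, and the circular form of~\eqref{eq:sob} gives
$$\sum_j2^{-j}\,\E\Psi(\nu_j)\le O(1)\sum_{xy}\Psi(1_{\{x\}}-1_{\{y\}})=O(Dk^2\log k).$$
The terms with $i\le k^3$ show that $\Psi(\nu_j)=\Omega(\|\nu_j\|\log k)$. The left side is thus $\Omega(k^2\log^2k)$, and $D=\Omega(\log k)$.
\end{proof}

The Ulam metric of length $k$ is defined on strings of $k$ distinct symbols from an unbounded alphabet. The distance is $k$ minus the length of a longest common subsequence, which is within a factor two of the edit distance. Andoni and Krauthgamer~\cite{AK10} proved that its distortion into squared Euclidean distances is $\Omega(\log k/\log\log k)$.

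\begin{corollary}\label{cor:emd}
There is an absolute constant $\kappa>0$ such that the following holds for all large integers $\Delta$. Consider either EMD on multisets of size $\Delta^3$ in $[\Delta]^2$, with $D_0=\kappa\log\Delta$, or the Ulam metric of length $\Delta^2$, with $D_0=\kappa\log\Delta/\log\log\Delta$. For $1<c\le\Delta$ and $2\le n\le e^\Delta$ there is a radius $r$ such that:
\begin{itemize}
\item Every $(r,cr,p_1,p_2)$-sensitive family with $p_2\ge1/n$ has $\rho\ge(1-8\Delta^{-1/20})\min\{1,D_0/c\}$.
\item For $0<\eta<1$ and $n\ge n_0(\eta)$, every $(r,cr,n,U,Q)$ filter scheme with $Q\le n^{1-\eta}$ has $16\,UQ\ge n^{\eta^2D_0/(3c)}$.
\end{itemize}
In particular, polynomial space and query time $n^{1-\Omega(1)}$ force $c=\Omega(D_0)$.
\end{corollary}
\begin{proof}
Let $k$ be the largest power of two not exceeding $\Delta^{1/30}$, and let $m=\lfloor\Delta/(3k)\rfloor^2$. In both cases we find an isometric copy of $\ell_1^m(M)$ for a finite $M$ with $D_1(M)\ge D_0$ and $\Lambda\le2k^9$.

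For EMD, take $M$ from Lemma~\ref{lem:emd} and place $m$ copies of $[k]^2$ at multiples of $3k$. Two multisets from the product have equal mass in each copy, and any edge between copies is longer than any edge within a copy. So an optimal matching stays within the copies and the distances add. Common extra points bring the size up to $\Delta^3$ without changing distances. For the Ulam metric, take a finite $M$ of length $k$ given by~\cite{AK10}, concatenate $m$ strings over disjoint alphabets, and append a common suffix of new symbols.

With $\eps=\Delta^{-1/20}$, Lemma~\ref{lem:main} requires $O(\Delta^{9/5})$ factors, while $m=\Omega(\Delta^{29/15})$. This gives the first claim. For the second, \eqref{eq:finite} holds with $z\le3c/(2D_0)$. Using $\sqrt{z+4}\le\sqrt z+2$, we get
$$\sqrt{2z\ln(16UQ)}\ge2\sqrt{\ln(n/2)}-2\sqrt{\ln(4Q)}\ge\eta\sqrt{\ln n}.$$
The last step holds for large $n$ because $2-2\sqrt{1-\eta}>\eta$. Squaring finishes the proof.
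\end{proof}

Both metrics embed in $\ell_1$ with distortion $O(\log\Delta)$~\cite{Cha02,IT03,CK06}, and so have LSH with $\rho=O(\log\Delta/c)$. The bounds on $\rho$ and on $c$ are therefore tight up to a constant factor for EMD, and up to $O(\log\log\Delta)$ for the Ulam metric.

\section{Discussion}
Lemma~\ref{lem:asym} holds for arbitrary reversible chains satisfying~\eqref{eq:compare}. In the filter bound, the product structure serves only to concentrate the distance travelled. It would be interesting to know whether such pairs of chains account for every obstruction to data-independent hashing in a general norm. For products with $D>1$, the exact filter trade-off also remains open. When $c^p>D$ it lies between $T(z_0)$ and $T(z_0+2)$, and when $c^p\le D$ we have proved only a lower bound.

\end{document}
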